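# Decentralized Strongly Convex Optimization with Few Gradients and Few Messages over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize a strongly convex average of $m$ smooth convex functions over a network whose links may change in every round. Let $\kappa$ be the condition number and $\alpha$ a lower bound on the spectral gaps of the gossip matrices. We give a randomized algorithm that reaches accuracy $\epsilon$ with $\mathcal O((m+\sqrt{m\kappa})\log(1/\epsilon))$ local gradients and $\tilde{\mathcal O}(\alpha^{-1}\sqrt\kappa\log(1/\epsilon))$ rounds, while transmitting only $\tilde{\mathcal O}((m+\sqrt{m\kappa}\,\alpha^{-1/4})\log(1/\epsilon))$ vectors in total. Its routing uses additional control information whose size does not depend on the dimension. Earlier round-optimal methods send a vector over every link in every round.

We prove a nearly matching lower bound for span algorithms, which holds even on a fixed and known network. Thus time variation squares the network factor in the number of rounds, but changes the worst-case number of transmitted vectors only by logarithms. On fixed networks, our algorithm keeps both guarantees of the KNOT method, and its vector count is optimal up to a constant when $\kappa\ge m\sqrt\alpha$.

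## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^d} f(x)\triangleq\frac1m\sum_{i=1}^m f_i(x),\tag{1.1}$$

where $f$ is $\mu$-strongly convex and only agent $i$ has access to the convex, $L$-smooth function $f_i$. Agents talk to their neighbors in an undirected network with at most $|E|$ edges, which may be different in each round. We write $\kappa=L/\mu$ and omit the factor $\log(1/\epsilon)$ throughout this section.

On fixed networks, Scaman et al. [19] proved that $\Omega(\sqrt{\kappa/\alpha})$ rounds are necessary. OPAPC [11] attains this bound with $\mathcal O(m\sqrt\kappa)$ local gradients. KNOT [1], the starting point of our work, lowers the gradient count to $\mathcal O(m+\sqrt{m\kappa})$ at the price of a factor $\log(m\kappa)$ in rounds. Liu, Chen and Luo [15] treat local finite sums and obtain sharper condition numbers.

On time-varying networks, the optimal number of rounds grows to $\Theta(\sqrt\kappa/\alpha)$. It is attained by ADOM+ [10] and by accelerated gradient tracking [14], both with $\mathcal O(m\sqrt\kappa)$ gradients. Metelev et al. [16] add variance reduction within each agent.

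KNOT lets most agents skip computation, but they all still communicate in every round. Hence the total number of transmitted vectors, which we call *messages*, remains large. The asynchronous method DADAO [17] reduces this number, although its bound is never below order $m\sqrt\kappa$. Token methods [9] activate few links at a time, at the price of more rounds. On a fixed network one can route vectors along trees. On a changing network, a route can be neither planned nor retraced. We therefore ask:

*Can most agents skip sending vectors as well as computing gradients, without losing rounds, even when future links are unknown?*

We show that they can, using a Layered Accelerated Rendezvous Katyusha method (LARK). Table 1 compares the bounds. For time-varying networks, the first two columns are what one would expect from KNOT with plain gossip. The contribution is that they hold together with the third, which is also nearly optimal.

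**Table 1.** Complexities without the factor $\log(1/\epsilon)$. Tildes hide logarithmic factors, which in our results are powers of $\log m$.

| Network | Method | Local gradients | Rounds | Messages |
|---|---|---|---|---|
| Fixed | OPAPC [11] | $\mathcal O(m\sqrt\kappa)$ | $\mathcal O(\sqrt{\kappa/\alpha})$ | $\mathcal O(\lvert E\rvert\sqrt{\kappa/\alpha})$ |
| Fixed | KNOT [1] | $\mathcal O(m+\sqrt{m\kappa})$ | $\mathcal O(\sqrt{\kappa/\alpha}\log(m\kappa))$ | $\tilde{\mathcal O}(\lvert E\rvert\sqrt{\kappa/\alpha})$ |
| Fixed | **LARK** (Theorem 2) | $\mathcal O(m+\sqrt{m\kappa})$ | $\mathcal O(\sqrt{\kappa/\alpha}\log m)$ | $\mathcal O(m+\sqrt{m\kappa}\,\alpha^{-1/4})$ |
| Varying | ADOM+ [10], Acc-GT [14] | $\mathcal O(m\sqrt\kappa)$ | $\mathcal O(\sqrt\kappa/\alpha)$ | $\mathcal O(\lvert E\rvert\sqrt\kappa/\alpha)$ |
| Varying | **LARK** (Theorem 1) | $\mathcal O(m+\sqrt{m\kappa})$ | $\tilde{\mathcal O}(\sqrt\kappa/\alpha)$ | $\tilde{\mathcal O}(m+\sqrt{m\kappa}\,\alpha^{-1/4})$ |
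| Varying | Lower bounds | $\tilde\Omega(\sqrt{m\kappa})$ [20] | $\Omega(\sqrt\kappa/\alpha)$ [10] | $\tilde\Omega(m+\sqrt{m\kappa}\,\alpha^{-1/4})$ (Theorem 3) |

**Paper Organization.** Section 2 fixes the model and introduces a random walk that rarely moves. Section 3 presents LARK and its guarantees. Section 4 treats lower bounds, and Section 5 concludes. The appendices contain the proofs.

## 2 Preliminaries

Let $m\ge2$ and $\Pi=\mathbf 1\mathbf 1^\top/m$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Our assumptions on the functions are those of [1].

**Assumption 1.** *Each $f_i$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex.*

Let $x^*$ be the minimizer and $f^*=f(x^*)$. All agents start at $0$. Their outputs $\hat x_i$ are *$\epsilon$-suboptimal* if $\mathbb E f(\hat x_i)-f^*\le\epsilon(f(0)-f^*)$ for every $i$. We take $\epsilon\le1/4$.

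**Assumption 2.** *The gossip matrix $W^t$ of round $t$ is symmetric and entrywise nonnegative, and its off-diagonal entries vanish outside the current edges. It satisfies $0\preceq W^t\preceq I$, $W^t\mathbf 1=\mathbf 1$ and $\lambda_2(W^t)\le1-\alpha$. The sequence is arbitrary, but it does not depend on the algorithm's coins.*

Agents know $m,L,\mu,\alpha$, their own index and their own row of the current matrix. They know nothing about future matrices.

A *message* is one vector of $\mathbb R^d$ sent over one edge. A vector travels at most one edge per round. As in the lower-bound models of [10, 19], an edge may carry several vectors in a round.

Before sending vectors in a round, neighbors may twice exchange *control information*. In LARK this consists of $\mathcal O(m)$ scalars per edge, and it is not included in the message count. The saving in total traffic on time-varying networks therefore concerns the regime $d\gg m$. The control information depends only on the matrices and the coins. It is unnecessary if the agents observe the current matrix and share a random seed.

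Define

$$P^t=\frac{I+W^t}2,\qquad \tau=\Big\lceil\frac{2\log(4m)}\alpha\Big\rceil,\qquad r=\sqrt{\tau\log m}\ge1 .$$

A *window* is a run of $\tau$ consecutive rounds. Since $\|P^t-\Pi\|\le1-\alpha/2$, the product over a window is within $1/(4m)$ of $\Pi$ in norm. Hence

$$\frac3{4m}\le\big(P^{t+\tau-1}\cdots P^t\big)_{ij}\le\frac5{4m}\qquad\text{for all }i,j,t.\tag{2.1}$$

In particular, flooding reaches everyone within a window. Agents can thus *announce* $\mathcal O(m)$ scalars to everyone in one window. They can also *broadcast* a vector with $m-1$ messages, because each agent can request it from a single neighbor.

An ordinary random walk may move $\Theta(\tau)$ times in a window. Algorithm 1 has the same marginal laws, but follows only the net flow of probability. Agent $i$ maintains the scalar $p_i$.

> **Algorithm 1: Probe from agent $o$**
>
> 1. Place the probe at $o$, and let $p$ be the point mass at $o$.
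> 2. In each round $t$ of a window, a probe at $i$ moves to $j\neq i$ with probability $P^t_{ij}(p_i-p_j)_+/p_i$ and otherwise stays. Then set $p\leftarrow P^tp$.
> 3. The final agent $i$ accepts the probe with probability $3/(4mp_i)$.

**Proposition 1.** *A probe is accepted at each agent with probability exactly $3/(4m)$. Its expected number of moves is at most $r$.*

Jumping along the net current is an old construction of Bell [4]. Our bound on the moves adapts the entropy method for random walks; see Benjamini et al. [5].

## 3 The Algorithm and Main Results

We first explain the design of LARK and then state its complexity.

### 3.1 Motivation

Suppose that one agent, the *leader*, stores the state of the optimizer. It needs two operations:

$$\mathtt{Batch}(b,u,u')=\frac1b\sum_{a=1}^b\big(\nabla f_{i_a}(u)-\nabla f_{i_a}(u')\big),\qquad \mathtt{Full}(u)=\nabla f(u),$$

where the indices $i_a$ are independent and uniform. Probes can deliver the query points, but the answers have no return path.

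We let the answers meet wherever they can. Given $k$ partial sums, copy half of them to $s$ agents each, and let the other half search for these copies with probes. This costs about $ks+mr/s$ messages, which is of order $\sqrt{mkr}$ for the best $s$. The optimizer's state joins the merging, so the role of leader migrates. Intersecting an arbitrary set with a random one is an idea from probabilistic quorum systems [8]. Our copying rule is internal diffusion limited aggregation [13].

Katyusha [2] with the batch size $\sqrt m$ of KNOT would now cost about $m^{3/4}\sqrt r$ messages per iteration. We use instead the nested estimator that Zhou, Xu and Gu [21] introduced for nonconvex problems. Level $\ell$ draws about $4^\ell$ samples roughly every $2^\ell$ iterations, so it costs about $\sqrt{mr}$ per iteration.

A reused sample is correlated with later iterates, which breaks the usual proof of acceleration. To repair this, each level receives its own Katyusha snapshot and its own proximal center. The centers follow the idea of gradient sliding [12].

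### 3.2 The Algorithm

Let $J$ be the least positive integer with $4^J\ge\min\{m,\kappa\}$. Set

$$\theta=\frac1{2\sqrt\kappa},\qquad b_\ell=4^{\ell+3},\qquad \lambda_\ell=2^{-\ell-1}\ \ (0\le\ell<J),\qquad\lambda_J=2^{-J}.$$

The weights $\lambda_\ell$ sum to one. Level $\ell$ is refreshed $N_\ell$ times per epoch, where $N_0\ge\dots\ge N_J$ are powers of two. Its period is $T_\ell=N_0/N_\ell$.

> **Algorithm 2: One epoch of LARK from $x_{\rm in}$**
>
> For $j=0,\dots,N_0-1$:
>
> 1. For each $\ell$ with $T_\ell\mid j$, let $(w_\ell,c_\ell)$ be the mean of the last $T_\ell$ pairs $(y,z)$. If $j=0$, use $(x_{\rm in},x_{\rm in})$.
> 2. Set $\bar w=\sum_\ell\lambda_\ell w_\ell$, $\ \bar c=\sum_\ell\lambda_\ell c_\ell$ and $x=\theta\bar c+(1-\theta)\bar w$. Put $u_0=x$ and $u_\ell=w_\ell$ for $\ell\ge1$.
> 3. For each $\ell$ with $T_\ell\mid j$, set $v_\ell=\mathtt{Batch}(b_\ell,u_\ell,u_{\ell+1})$ if $\ell<J$, and $v_J=\mathtt{Full}(u_J)$ if $\ell=J$.
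> 4. Set $z^j=\bar c-\frac1{2L\theta}\sum_\ell v_\ell$ and $y^j=\theta z^j+(1-\theta)\bar w$.
>
> Return $x_{\rm out}=N_0^{-1}\sum_jy^j$.

LARK runs $\lceil\log_2(1/\epsilon)\rceil$ epochs, each from the previous output, and broadcasts the result. Its state consists of $\mathcal O(\log m)$ vectors.

To execute a call, each queried agent turns its contribution into an *item*. The leader's state is an item with contribution zero, unless the leader is queried too, in which case the two are combined. Merging two items adds their contributions and keeps the state if either carries it. Each item has one *home* agent. We repeat Algorithm 3 until one item remains, and its home becomes the leader.

> **Algorithm 3: One merging phase for $2\le k\le m$ items**
>
> 1. Set $s=\min\{\lceil\sqrt{mr/k}\,\rceil,\lceil4m/(3k)\rceil\}$.
> 2. Each item releases $s-1$ numbered *walkers* from its home. These are control labels that perform independent random walks with the matrices $P^t$. When walkers reach an agent that lacks their item, the lowest-numbered one stops, and the item is copied over the edge it used. Wait until all have stopped.
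> 3. Announce the sets of holders. Choose a maximal matching among pairs of items that share a holder. If it has at least $k/8$ pairs, merge each pair at a common holder and end the phase.
> 4. Otherwise, color $h$ unmatched items red and another $h$ blue, with $h$ as large as possible. Each red item sends $\lceil m/(hs)\rceil$ independent probes that carry it.
> 5. A red item proposes to the blue item whose holder accepted its lowest-numbered successful probe, where success means acceptance by a blue holder. Announce the proposals. Each blue item that received a proposal merges with one proposer where they met.
>
> A merged item's home is the place of the merge. After the phase, copies away from the homes are discarded.

### 3.3 Convergence Analysis

The optimizer is analyzed through the convex, nonnegative function

$$V(y,z)\triangleq(1-\theta)(f(y)-f^*)+L\theta^2\|z-x^*\|^2.$$

The levels contribute additively to the error of an epoch.

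**Lemma 1.** *Under Assumption 1, Algorithm 2 satisfies*

$$\mathbb E f(x_{\rm out})-f^*\le3\sqrt\kappa\,\Big(\sum_{\ell=0}^J\frac{\lambda_\ell}{N_\ell}\Big)\big(f(x_{\rm in})-f^*\big).$$

The network affects only the cost of the calls.

**Lemma 2.** *Under Assumption 2, both operations can be executed exactly, in $\mathcal O(\alpha^{-1}\log^3m)$ expected rounds. The expected number of messages is $\mathcal O(\sqrt{mb}\,\alpha^{-1/4}\log^{3/2}m)$ for $\mathtt{Batch}$ and $\mathcal O(m\log^2m)$ for $\mathtt{Full}$. These statements, including the uniformity and independence of the sample, hold conditionally on the past.*

It remains to choose the schedule. Put $n=\lceil\alpha^{-1/2}\rceil$ and $\ell_*=\log_4(m/n)$, and define

$$\delta_\ell=\max\Big\{2^{-\ell/2},\ 2^{-(J-\ell)/2},\ \frac1{J+1},\ 2^{-|\ell-\ell_*|/4}\Big\}.\tag{3.1}$$

Let $N_\ell$ be the least power of two that is at least $128\sqrt\kappa/(2^\ell\delta_\ell)$. The four entries in (3.1) control, in order, rounds, gradients, messages on varying networks and messages on fixed networks.

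**Theorem 1 (main result).** *Under Assumptions 1 and 2, LARK gives all agents the same $\epsilon$-suboptimal point. It uses*

- *$\mathcal O\big((m+\sqrt{m\kappa})\log(1/\epsilon)\big)$ local gradients,*
- *$\tilde{\mathcal O}\big(\alpha^{-1}\sqrt\kappa\log(1/\epsilon)\big)$ rounds in expectation, and*
- *$\tilde{\mathcal O}\big((m+\sqrt{m\kappa}\,\alpha^{-1/4})\log(1/\epsilon)\big)$ messages in expectation.*

On a fixed network, the calls can use precomputed trees. This gives a strengthening of the complexity theorem of [1] in its own setting.

**Theorem 2.** *Suppose in addition that the network is fixed and known. Then LARK can be implemented with the same accuracy and gradient count, using*

$$\mathcal O\big(\sqrt{\kappa/\alpha}\,\log m\,\log(1/\epsilon)\big)\text{ rounds}\quad\text{and}\quad\mathcal O\big((m+\sqrt{m\kappa}\,\alpha^{-1/4})\log(1/\epsilon)\big)\text{ messages}.$$

*Here $W$ may have negative entries. Each edge carries at most two vectors per round, and the only control information is $\mathcal O(1)$ integers attached to a message.*

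## 4 Discussion for the Optimality

The gradient and round bounds can be compared with known results. For $\kappa>161m$, randomized methods need $\tilde\Omega(m+\sqrt{m\kappa}\log(1/\epsilon))$ gradients; see [20] and [1, Proposition 3]. In the worst case, first-order decentralized methods need $\Omega(\sqrt{\kappa/\alpha}\log(1/\epsilon))$ rounds on fixed networks [19], and $\Omega(\alpha^{-1}\sqrt\kappa\log(1/\epsilon))$ rounds on time-varying ones [10].

For messages we use the type of model in [10, 19]. In a *span algorithm*, agent $i$ has a memory $\mathcal M_i\subseteq\mathbb R^d$, initially $\{0\}$. It may at any time enlarge its memory to the span of $\mathcal M_i\cup\nabla f_i(\mathcal M_i)$. A message adds a vector from the sender's memory to a neighbor's memory, and each output must lie in its agent's memory. The schedule and the coefficients may be randomized and adaptive. LARK is a span algorithm.

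**Theorem 3.** *Let $m\ge2$, $m^{-2}\le\alpha\le1$, $\kappa\ge2$ and $\epsilon\le1/4$. There are a fixed network satisfying Assumption 2 with gap exactly $\alpha$, a dimension $d$, and $L$-smooth, $\mu$-strongly convex quadratics $f_i$, such that every span algorithm with $\epsilon$-suboptimal output sends*

$$\Omega\Big(\Big(\frac m{\log(2+m/\kappa)}+\sqrt{m\kappa}\,\alpha^{-1/4}\Big)\log\frac1\epsilon\Big)$$

*messages in expectation. This holds even if gradients, rounds and control information are free, and a message may contain the sender's whole memory.*

In this range of parameters, the message bound of Theorem 1 is therefore optimal up to powers of $\log m$. That of Theorem 2 is optimal up to a constant when $\kappa\ge m\sqrt\alpha$. The proof uses the two-party chain of Arjevani and Shamir [3], and sums over cuts as Chattopadhyay and Rudra [6] do in communication complexity.

## 5 Conclusion

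The gradient complexity of KNOT is compatible with nearly optimal numbers of rounds and messages, even when the links change arbitrarily. Several questions remain:

- Can the logarithmic factors in Theorem 1 be removed? ADOM+ has none in its round bound.
- Can the control traffic be made polylogarithmic, with a bounded number of vectors per edge and round?
- What is possible when the network reacts to the algorithm's coins?

## A Proof of Proposition 1

Fix a round, and write $P=P^t$ and $p'=Pp$. The moving probabilities sum to at most one, because $(p_i-p_j)_+\le p_i$. If the probe has law $p$, then by symmetry its new mass at $i$ is

$$p_i+\sum_jP_{ij}\big[(p_j-p_i)_+-(p_i-p_j)_+\big]=p_i'.$$

So the probe always has law $p$. By (2.1), the acceptance probability is at most one, and the first claim follows.

Let $H$ denote entropy. The arrays $(P_{ij}p_j)_{i,j}$ and $(P_{ij}p'_i)_{i,j}$ are probability distributions. Their relative entropy is

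$$\sum_{i,j}P_{ij}p_j\log\frac{p_j}{p_i'}=H(p')-H(p).$$

Since $P_{ii}\ge1/2$, the triangle inequality and Pinsker's inequality give

$$\begin{aligned}\sum_{i\ne j}P_{ij}|p_i-p_j|&\le\sum_{i\ne j}P_{ij}|p_j-p_i'|+\sum_i(1-P_{ii})|p_i-p_i'|\\&\le\sum_{i,j}P_{ij}|p_j-p_i'|\le\sqrt{2(H(p')-H(p))}.\end{aligned}$$

The probability of moving is half of the left side. The entropy increments over a window sum to at most $\log m$. By Cauchy–Schwarz, the expected number of moves is at most $\sqrt{\tau\log(m)/2}\le r$. ∎

## B Proof of Lemma 1

Fix an iteration and drop its index. Define

$$\begin{aligned}\beta_\ell&=f(w_\ell)-f(x)-\langle\nabla f(x),w_\ell-x\rangle\ge0&&(0\le\ell\le J),\\ e_\ell&=v_\ell-\nabla f(u_\ell)+\nabla f(u_{\ell+1})&&(0\le\ell<J).\end{aligned}$$

The sum $g=\sum_\ell v_\ell$ telescopes to $g=\nabla f(x)+\sum_{\ell<J}e_\ell$.

**A pathwise inequality.** We have $y-x=\theta(z-\bar c)=\theta(z-x)+(1-\theta)(\bar w-x)$. Smoothness and Jensen's inequality give

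$$f(y)\le\theta\big[f(x)+\langle\nabla f(x),z-x\rangle\big]+(1-\theta)\sum_\ell\lambda_\ell\big[f(w_\ell)-\beta_\ell\big]+\frac{L\theta^2}2\sum_\ell\lambda_\ell\|z-c_\ell\|^2.$$

By convexity, the first bracket is at most

$$f^*+\langle g,z-x^*\rangle-\sum_{\ell<J}\langle e_\ell,z-x^*\rangle.$$

Since $g=2L\theta(\bar c-z)$,

$$\theta\langle g,z-x^*\rangle=L\theta^2\sum_\ell\lambda_\ell\big(\|c_\ell-x^*\|^2-\|z-x^*\|^2-\|z-c_\ell\|^2\big).$$

Young's inequality gives

$$-\theta\langle e_\ell,z-x^*\rangle\le-\theta\langle e_\ell,c_\ell-x^*\rangle+\frac{L\theta^2\lambda_\ell}2\|z-c_\ell\|^2+\frac{\|e_\ell\|^2}{2L\lambda_\ell}.$$

When these are combined, every $\|z-c_\ell\|^2$ has a nonpositive coefficient. Therefore

$$\begin{aligned}\theta(f(y)-f^*)+V(y,z)\le{}&\sum_\ell\lambda_\ell V(w_\ell,c_\ell)-(1-\theta)\sum_\ell\lambda_\ell\beta_\ell\\&+\sum_{\ell<J}\Big(\frac{\|e_\ell\|^2}{2L\lambda_\ell}-\theta\langle e_\ell,c_\ell-x^*\rangle\Big).\end{aligned}\tag{B.1}$$

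**The error terms.** Because $T_\ell$ divides $T_{\ell+1}$, the points $u_\ell,u_{\ell+1},c_\ell$ have not changed since the latest refresh of level $\ell$. They were determined before that sample was drawn. Conditioning on the history just before the draw gives

$$\mathbb E\langle e_\ell,c_\ell-x^*\rangle=0,\qquad\mathbb E\|e_\ell\|^2\le\frac1{b_\ell}\,\mathbb E\Big[\frac1m\sum_i\|\nabla f_i(u_\ell)-\nabla f_i(u_{\ell+1})\|^2\Big].$$

A convex $L$-smooth function satisfies [18, Theorem 2.1.5]

$$\|\nabla f_i(w)-\nabla f_i(x)\|^2\le2L\big(f_i(w)-f_i(x)-\langle\nabla f_i(x),w-x\rangle\big).$$

Hence, pathwise, $\frac1m\sum_i\|\nabla f_i(u_\ell)-\nabla f_i(x)\|^2\le2L\beta_\ell$ for every $\ell$. For $\ell=0$ the left side is zero. It follows that $\mathbb E\|e_\ell\|^2\le4L\,\mathbb E[\beta_\ell+\beta_{\ell+1}]/b_\ell$.

Using $b_\ell=16/\lambda_\ell^2$ and $\lambda_\ell\le2\lambda_{\ell+1}$ for $\ell<J$, we get

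$$\sum_{\ell<J}\frac{\mathbb E\|e_\ell\|^2}{2L\lambda_\ell}\le\sum_{\ell<J}\frac{\lambda_\ell}8\,\mathbb E[\beta_\ell+\beta_{\ell+1}]\le\frac38\sum_\ell\lambda_\ell\,\mathbb E\beta_\ell.$$

As $1-\theta\ge1/2$, taking expectations in (B.1) yields

$$\theta\,\mathbb E[f(y^j)-f^*]+\mathbb EV(y^j,z^j)\le\sum_\ell\lambda_\ell\,\mathbb EV(w_\ell^j,c_\ell^j).\tag{B.2}$$

**Summation.** In each period of level $\ell$ after the first, $(w_\ell,c_\ell)$ is the mean of $(y,z)$ over the preceding period. Since $V$ is convex and nonnegative,

$$\sum_jV(w_\ell^j,c_\ell^j)\le T_\ell V(x_{\rm in},x_{\rm in})+\sum_jV(y^j,z^j).$$

Sum (B.2) over $j$, cancel the terms $\mathbb EV(y^j,z^j)$ and divide by $\theta N_0$. Convexity of $f$ gives

$$\mathbb Ef(x_{\rm out})-f^*\le\frac{V(x_{\rm in},x_{\rm in})}\theta\sum_\ell\frac{\lambda_\ell}{N_\ell}.$$

Strong convexity gives $V(x_{\rm in},x_{\rm in})\le(1+2\kappa\theta^2)(f(x_{\rm in})-f^*)$. Finally, $(1+2\kappa\theta^2)/\theta=3\sqrt\kappa$. ∎

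## C Proof of Lemma 2

The matrix sequence is fixed, and every step uses fresh coins. Thus (2.1) and Proposition 1 apply conditionally on the history at the start of any step. We first study one phase.

**Lemma 3.** *A phase of Algorithm 3 lasts $\mathcal O(\tau\log m)$ expected rounds. In expectation, it merges at least $k/12$ pairs and makes at most $\min\{3\sqrt{mkr},4m\}$ item transmissions.*

*Proof.* **Copying.** At the end of every round, each moving walker stands at a holder of its item. So the copies in step 2 are possible. Each item ends with exactly $s$ holders. The number of walkers and the number of transmissions both equal

$$k(s-1)\le\min\{\sqrt{mkr},\,4m/3\}.$$

To bound the duration, extend each walker to an infinite independent path. Fix one walker and condition on all the others. Until it stops, it has no influence on them.

In the process with this walker removed, its item has at most $s-1<2m/3$ holders at all times, and these sets are determined by the conditioning. To be still moving after $a$ windows, the walker must lie in the corresponding set at the end of each window. By (2.1) and the Markov property, this has probability at most $(\frac23\cdot\frac54)^a=(5/6)^a$.

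A union bound shows that step 2 takes $\mathcal O(\log m)$ windows in expectation. Termination is detected by announcements, with a delay of $\mathcal O(1)$ windows. The remaining steps also take $\mathcal O(1)$ windows.

**Matching.** If the phase ends in step 3, all claims hold. Otherwise, more than $3k/4$ items are unmatched. By maximality, their holder sets are pairwise disjoint. This forces $s<4m/(3k)$, and therefore

$$s=\lceil\sqrt{mr/k}\,\rceil,\qquad\sqrt{mkr}\le ks<4m/3.$$

There are at least two unmatched items, so $h$ is at least a third of their number. Thus $h\ge k/4$, and disjointness gives $hs\le m$. At most $2m/s$ probes are sent. By Proposition 1, they make at most $2mr/s\le2\sqrt{mkr}$ expected moves. This proves the transmission bound.

Each probe succeeds with probability $3hs/(4m)$. A red item therefore proposes with probability at least $1-e^{-3/4}\ge1/2$. The blue sets are disjoint and equal in size, so a proposal is uniform over the blue items. Different red items act independently.

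Each blue item thus receives a proposal with probability at least $1-(1-\frac1{2h})^h\ge1/3$. Since each red item proposes at most once, the merged pairs are disjoint. Their expected number is at least $h/3\ge k/12$. ∎

*Proof of Lemma 2.* **Delivering the query.** If $br\le m$, the leader sends $b$ probes that carry $(u,u')$. Rejections are announced, and rejected probes are sent again. By Proposition 1, the accepting agents are independent and uniform. This takes $\mathcal O(br)$ expected messages and $\mathcal O(\log m)$ expected windows.

If $br>m$, the leader broadcasts $(u,u')$, draws the sample itself and announces its multiplicities. In both cases the expected cost is $\mathcal O(\min\{br,m\})=\mathcal O(\sqrt{mbr})$. For $\mathtt{Full}$, the leader broadcasts $u$.

**Collecting the answer.** The initial items are announced. Their number is at most $m$, and for $\mathtt{Batch}$ it is also at most $b+1$. Merging preserves the sum of the contributions, so the last item contains the exact answer.

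Let $k_a$ be the number of items entering phase $a=0,1,\dots$, with $k_a=0$ once merging has finished. Lemma 3 gives $\mathbb Ek_a\le(11/12)^ak_0$. The expected number of phases is therefore at most

$$\sum_a\min\{1,(11/12)^am\}=\mathcal O(\log m).$$

This gives $\mathcal O(\tau\log^2m)$ expected rounds and $\mathcal O(m\log m)$ expected item transmissions. For $\mathtt{Batch}$, Jensen's inequality also bounds the transmissions by

$$3\sqrt{mr}\sum_a\sqrt{\mathbb Ek_a}=\mathcal O(\sqrt{mbr}).$$

An item contains $\mathcal O(\log m)$ vectors. Substituting $\tau=\mathcal O(\alpha^{-1}\log m)$ and $r=\mathcal O(\alpha^{-1/2}\log m)$ gives the stated bounds.

Finally, at any time there are $\mathcal O(m)$ walkers, probes, item–holder pairs from step 2, and densities $p$ (one per source). So $\mathcal O(m)$ control scalars per edge suffice. The first exchange of a round carries densities, walkers and announcements, and the second carries requests for copies. ∎

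## D Proof of Theorem 1

**Accuracy.** Each entry in (3.1) changes by a factor of at most $\sqrt2$ between adjacent levels. Thus $2^\ell\delta_\ell$ increases, and $N_\ell$ is nonincreasing as required. Summing geometric series gives

$$\sum_\ell\delta_\ell\le\frac2{1-2^{-1/2}}+1+\frac2{1-2^{-1/4}}\le21.$$

Since $\lambda_\ell\le2^{-\ell}$, the factor in Lemma 1 is at most $63/128<1/2$. The output after $\lceil\log_2(1/\epsilon)\rceil$ epochs is therefore $\epsilon$-suboptimal.

**Cost of an epoch.** We have $4^J\le4\min\{m,\kappa\}$ and $\delta_\ell\le1=\delta_J$. Hence

$$N_\ell\le\frac{256\sqrt\kappa}{2^\ell\delta_\ell},\qquad mN_J=\mathcal O(m+\sqrt{m\kappa}).\tag{D.1}$$

The first entry of (3.1) bounds the number of calls:

$$\sum_\ell N_\ell=\mathcal O\Big(\sqrt\kappa\sum_\ell2^{-\ell/2}\Big)=\mathcal O(\sqrt\kappa).\tag{D.2}$$

With Lemma 2, this gives $\mathcal O(\alpha^{-1}\sqrt\kappa\log^3m)$ expected rounds. The second entry bounds the gradients:

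$$mN_J+\sum_{\ell<J}2b_\ell N_\ell=mN_J+\mathcal O\Big(\sqrt\kappa\sum_{\ell<J}2^{(J+\ell)/2}\Big)=\mathcal O(m+\sqrt{m\kappa}).$$

The third entry gives $\sum_{\ell<J}N_\ell\sqrt{b_\ell}=\mathcal O(J^2\sqrt\kappa)$. By Lemma 2 and (D.1), the expected number of messages is

$$\mathcal O\big(m\log^2m+\sqrt{m\kappa}\,\alpha^{-1/4}\log^{7/2}m\big).$$

Multiply by the number of epochs. The final broadcast adds one window and $m-1$ messages. ∎

## E Proof of Theorem 2

Recall that $n=\lceil\alpha^{-1/2}\rceil$ and $4^{\ell_*}=m/n$. The following growth estimate uses the classical polynomial method [7].

**Lemma 4.** *For every integer $a\ge0$, each ball of radius $(a+1)n$ contains more than $m/2$ agents or at least $2^an$ agents. In particular, the diameter satisfies $D=\mathcal O(n\log m)$.*

*Proof.* Let $C_n$ be the Chebyshev polynomial of degree $n$, and set $q(x)=C_n((1+\alpha)x)/C_n(1+\alpha)$. Since $C_n(1+\alpha)\ge1+n^2\alpha\ge2$, we have $q(1)=1$ and $|q|\le1/2$ on $[0,1-\alpha]$. Thus $q(W)-\Pi$ has norm at most $1/2$ and annihilates $\mathbf 1$.

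Let $X^+$ be the $n$-neighborhood of a nonempty set $X$, and let $Y$ be the complement of $X^+$. Then $\mathbf 1_X^\top q(W)\mathbf 1_Y=0$, so

$$\frac{|X||Y|}m\le\frac12\|\mathbf 1_X\|\,\|(I-\Pi)\mathbf 1_Y\|=\frac12\sqrt{\frac{|X||Y||X^+|}m}.$$

If $|X^+|\le m/2$, this gives $|X^+|\ge4|X||Y|/m\ge2|X|$. By connectivity, a ball of radius $n$ contains at least $\min\{n,m\}$ agents. Induction proves the first claim. For $a=\lceil\log_2m\rceil$, any two such balls intersect, which bounds $D$. ∎

**Calls along a tree.** Keep a fixed leader $o$, and take a spanning tree rooted at $o$. A node that receives $(u,u')$ and a sample count splits the count multinomially between itself and its children's subtrees, in proportion to their sizes. It contacts only children with a positive count. The contributions are then added on the way back.

This produces $b$ independent uniform samples. It takes twice the depth in rounds, and three messages per edge on the paths from the samples to $o$. With a breadth-first tree, any call, including $\mathtt{Full}$, takes $2D$ rounds and at most $3m$ messages. We use this tree for $\mathtt{Full}$ and for the levels $\ell\ge\ell_*$.

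**Trees for $\ell<\ell_*$.** Let $R=(\lceil2(\ell_*-\ell)\rceil+1)n$. By Lemma 4, each ball of radius $R$ has at least $m/(2\cdot4^\ell)$ agents. Choose a maximal set of *centers*, including $o$, with pairwise distances above $2R$. There are at most $2\cdot4^\ell$ centers, and every agent is within $2R$ of one.

Join each center within distance $3R$ of $o$ to $o$ by a shortest path. From every other center, go $3R$ steps toward $o$ and then continue to a nearest center. This route has length at most $5R$, and it ends at least $R$ closer to $o$.

The union of the routes is a connected *backbone* with at most $10R\cdot4^\ell$ edges. Within it, every vertex is at distance at most $5D$ from $o$. Take a breadth-first tree of the backbone, and attach each remaining agent to a neighbor that is closer to the backbone.

The resulting tree has depth at most $6D$. A call uses at most

$$10R\cdot4^\ell+2Rb_\ell=\mathcal O\big(n4^\ell(1+\ell_*-\ell)\big)$$

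of its edges.

**Total cost.** Note that $m=\sqrt{mn}\,2^{\ell_*}$ and $n4^\ell=\sqrt{mn}\,2^{2\ell-\ell_*}$. In both ranges, a call at level $\ell<J$ therefore costs $\mathcal O(\sqrt{mn}\,2^{\ell-|\ell-\ell_*|/2})$ messages. By (D.1) and the fourth entry of (3.1), an epoch costs

$$\mathcal O\Big(mN_J+\sqrt{mn\kappa}\sum_\ell2^{-|\ell-\ell_*|/4}\Big)=\mathcal O\big(m+\sqrt{m\kappa}\,\alpha^{-1/4}\big)$$

messages. By (D.2), it takes $\mathcal O(D\sqrt\kappa)$ rounds. The accuracy and the gradient count are as in Appendix D. ∎

## F Proof of Theorem 3

**The network.** Put $h=\max\{1,\lfloor1/(4\sqrt\alpha)\rfloor\}$, so that $1/(8\sqrt\alpha)\le h\le m/2$. Split the agents into $g=\lfloor m/h\rfloor\ge2$ paths, each with between $h$ and $2h-1$ vertices. Join the first vertices of the paths into a clique. Let $\mathcal L$ be the Laplacian with weight $1/g$ on clique edges and weight $1$ on path edges. Then $\|\mathcal L\|\le4$.

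For $\phi\in\mathbb R^m$ with mean $\bar\phi$ on the clique,

$$\phi^\top\mathcal L\phi=\sum_{i\in\text{clique}}(\phi_i-\bar\phi)^2+\sum_{\text{path edges }ij}(\phi_i-\phi_j)^2.$$

Each $\phi_i-\bar\phi$ is a sum of at most $2h$ of these differences, and each difference is used for at most $2h$ agents. By Cauchy–Schwarz, $\sum_i(\phi_i-\bar\phi)^2\le4h^2\phi^\top\mathcal L\phi$. So the least positive eigenvalue $\nu$ of $\mathcal L$ is at least $1/(4h^2)$.

Set $W=I-(\alpha/\nu)\mathcal L$. If $h\ge2$, then $\alpha/\nu\le1/4$. If $h=1$, then $\mathcal L=I-\Pi$ and $\nu=1$. In both cases, $W$ satisfies Assumption 2 with gap exactly $\alpha$.

Let $\mathcal F$ be the following family, counted with multiplicity: all singletons, and the set of the last $j$ vertices of each path for $1\le j\le h$. Every $S\in\mathcal F$ has $|S|\le m/2$. Every edge crosses the boundary of at most four members of $\mathcal F$.

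**One chain for each cut.** For $S\in\mathcal F$, put $a=(L-\mu)|S|/(2m)$. Define $q=e^{-\gamma_S}\in(0,1)$ by $a(1-q)^2=\mu q$. Equivalently, $2\cosh\gamma_S-2=\mu/a$, and $\mu/a\le4m/(\kappa|S|)$. Hence

$$\gamma_S\le\min\Big\{2\sqrt{\frac m{\kappa|S|}},\ \log\Big(2+\frac{4m}{\kappa|S|}\Big)\Big\}.$$

Use the first bound for the path sets and the second for the singletons. Since $\sum_{j\le h}\sqrt j\ge\frac23h^{3/2}$ and $gh\ge m/2$,

$$Z\triangleq\sum_{S\in\mathcal F}\frac1{\gamma_S}\ge\frac{\sqrt{mh\kappa}}6+\frac m{\log(2+4m/\kappa)}.\tag{F.1}$$

Set $\omega_S=1/(\gamma_SZ)$, so these weights sum to one. Choose $N\ge2$ with $q^{2N}\le\epsilon$. For $u\in\mathbb R^N$, let $\psi_j(u)=(u_j-u_{j+1})^2$ for $j<N$, and $\psi_N(u)=(1-q)u_N^2$. Define

$$F_S(u)=\frac\mu2\|u\|^2+\frac a2\sum_{j=1}^N\psi_j(u)-\zeta u_1.$$

Substituting into $\nabla F_S=0$ shows that the minimizer is $u_j^*=\zeta q^{j-1}/(\mu+a(1-q))$. Backward induction on $k$, using $a(1-q)^2=\mu q$, gives

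$$\sum_{j>k}\big(\mu(u_j^*)^2+a\psi_j(u^*)\big)=(\mu+a(1-q))(u_{k+1}^*)^2\qquad(0\le k<N).$$

Also,

$$F_S(u)-F_S(u^*)=\frac12\sum_j\big(\mu(u_j-u_j^*)^2+a\psi_j(u-u^*)\big).$$

Choose $\zeta$ so that $F_S(0)-F_S(u^*)=\omega_S$. If $u$ vanishes beyond coordinate $k$, keeping only the terms $j>k$ gives

$$F_S(u)-F_S(u^*)\ge\omega_S(q^{2k}-\epsilon).\tag{F.2}$$

This also holds for $k\ge N$, where the right side is nonpositive.

**The local functions.** Let $B$ be the side of the cut that contains agent 1, and let $A$ be the other side. Give every agent the term $\frac\mu2\|u\|^2$. In addition, give the agents in $A$ and in $B$, respectively,

$$\frac m{|A|}\Big(\frac a2\sum_{j\text{ even}}\psi_j(u)-\zeta u_1\Big)\qquad\text{and}\qquad\frac m{|B|}\cdot\frac a2\sum_{j\text{ odd}}\psi_j(u).$$

These functions average to $F_S$. Terms of equal parity involve disjoint coordinates, so every Hessian lies between $\mu I$ and $(\mu+2am/|S|)I=LI$.

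Give each $S\in\mathcal F$ its own block of coordinates, and let $f_i$ be the sum of agent $i$'s functions over the blocks. Then $f_i$ is $L$-smooth and $\mu$-strongly convex, and $f(0)-f^*=1$.

**Counting messages.** Order simultaneous messages arbitrarily. We claim that after $k$ messages have crossed the cut of $S$, the $S$-blocks of all vectors held in $B$ vanish beyond coordinate $2k$, and those held in $A$ vanish beyond coordinate $2k+1$.

This is true initially. It is preserved by linear combinations and by messages within one side. It is preserved by gradients because of the parity split. A crossing message carries at most $2k+1$ coordinates and raises $k$ by one. The claim follows by induction.

Let $M$ be the total number of messages, and let $M_S$ be the number that cross the cut of $S$. Then $\sum_SM_S\le4M$. By (F.2) and Jensen's inequality, agent 1's output satisfies

$$f(\hat x_1)-f^*\ge\sum_S\omega_Se^{-4\gamma_SM_S}-\epsilon\ge\exp\Big(-\frac4Z\sum_SM_S\Big)-\epsilon\ge e^{-16M/Z}-\epsilon.$$

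Taking expectations and applying Jensen's inequality again gives $2\epsilon\ge e^{-16\mathbb EM/Z}$. Since $\epsilon\le1/4$,

$$\mathbb EM\ge\frac Z{16}\log\frac1{2\epsilon}\ge\frac Z{32}\log\frac1\epsilon.$$

The theorem follows from (F.1) and $h\ge1/(8\sqrt\alpha)$. ∎
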